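# Responsibility Gap in Collective Decisions with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-making mechanism has a responsibility gap if it can end in a failure that no single agent was ever able to prevent. Naumov and Tao proved that, for *Yes/No* decisions under perfect information, the mechanisms without a gap are precisely the elected dictatorships.

This paper considers deterministic mechanisms with any finite set of outcomes and any agenda of goals that cannot all be met together. Under perfect information, the equivalence is shown to hold exactly when a conflict graph of the agenda is connected. For every agenda, an anonymous mechanism with $n$ agents can close the gap using responsible groups of size at most $k$ if and only if $n<k(k+1)^{\nu-1}$, where $\nu$ is the least number of goals that cannot be met together. For individual responsibility, an exact threshold is also found for every group of symmetries of the agents. Under imperfect information, the paper gives an exact criterion and shows that no notion of a dictator between the epistemic and the semi-epistemic one yields such a criterion if it ignores what the other agents know.

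## 1 Introduction

Decisions on loans, medical treatment, and hiring are now often made jointly by people and AI agents. When such a decision goes wrong, those affected expect that somebody can be held to account. These decisions rarely have just two possible results, and they can usually go wrong in more than one way.

A mechanism that sometimes leaves nobody accountable is said to have a *responsibility gap* or *void* [Braham and van Hees, 2018; Duijf and Van De Putte, 2022]. Naumov and Tao [2025a] showed that a binary mechanism with perfect information has no gap if and only if it is an *elected dictatorship*: on every path, some agent at some moment can force either outcome. For imperfect information, they placed the gap-free mechanisms strictly between two classes of dictatorships. They also observed that their results fail once a third outcome is added. Later work on the complexity of gap-freeness [Jiang and Naumov, 2025] and on peer oversight [Mohsen and Naumov, 2026] deals with a single kind of harm.

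In this paper, we allow any finite set of outcomes and several competing goals. We extend the elected dictatorship theorem to this setting and find exactly the agendas for which it remains true (Theorems 1 and 2). For all agendas, we then determine how many agents can be treated equally without opening a gap (Theorems 3 and 4). For instance, if each of $m$ outcomes calls for a responsible agent, then an anonymous gap-free mechanism exists precisely when there are fewer than $2^{m-1}$ agents. Finally, we turn to imperfect information (Theorems 5 and 6). Earlier results and borrowed ideas are discussed next to the theorems they concern.

## 2 Decision-making Mechanisms

Consider a hiring panel of three members that must answer *Yes*, *No*, or *Maybe*. In the first round, each member strikes out either *Yes* or *No*, all at the same time. The second round depends on the result.

- If the panel splits two to one, then the lone member chooses between the two outcomes that the *majority* has not struck out.
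- If the panel is unanimous, then each member may also strike out *Maybe*. If nobody does, the answer is *Maybe*. Otherwise, it is the only outcome left.

We call this the Strike-out mechanism. It is an instance of the following definition, which is that of Naumov and Tao [2025a] with $\{\textit{Yes},\textit{No}\}$ replaced by a fixed finite nonempty set $O$ of outcomes.

**Definition 1.** A *mechanism* $(V,E,\mathcal A,\Delta,\tau,\ell)$ consists of

1. a rooted directed tree $(V,E)$ without infinite paths, whose non-leaf nodes are called *decision nodes*,
2. a nonempty set $\mathcal A$ of agents,
3. a nonempty set $\Delta^a_v$ of actions for each agent $a$ and each decision node $v$,
4. for each decision node $v$, a function $\tau_v$ from the *action profiles* $\delta\in\prod_{a\in\mathcal A}\Delta^a_v$ to the children of $v$,
5. a function $\ell$ from the leaves to $O$.

A *group* is a nonempty set of agents. For a group $C$ and a joint action $d\in\prod_{a\in C}\Delta^a_v$, let
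$$Next^C_d(v)=\{\tau_v(\delta)\mid \delta_a=d_a\text{ for all }a\in C\}.$$
We write $a$ for the group $\{a\}$. Until Section 7, all agents have perfect information.

## 3 Counterfactual Responsibility

Suppose that the panel answers *Yes*. Each member could have prevented this by striking out *Yes* and, if left alone, choosing *Maybe*. In the counterfactual approach, which goes back to the principle of alternative possibilities discussed by Frankfurt [1969], such an ability makes her responsible. The same approach is used for groups [Naumov and Tao, 2019; Baier et al., 2021].

**Definition 2.** For a group $C$ and a set $S\subseteq O$, let $win_C(S)$ be the least set of nodes that includes $\ell^{-1}(S)$ and contains a decision node $v$ whenever $Next^C_d(v)\subseteq win_C(S)$ for some joint action $d$.

We say that $C$ *can achieve* $S$ at the nodes of $win_C(S)$, and we call a joint action $d$ as above *safe for* $S$. A *strategy* of $C$ selects a joint action at each decision node. The following facts are standard.

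**Lemma 1.** *[proof in Appx. A]*

1. *A group can achieve $S$ at a leaf $v$ iff $\ell(v)\in S$. It can achieve $S$ at a decision node iff it has a joint action there that is safe for $S$.*
2. *A group can achieve $S$ at $v$ iff it has a strategy under which every play from $v$ ends with an outcome in $S$. In particular, it can then achieve each superset of $S$.*
3. *If pairwise disjoint groups $C_1,\dots,C_t$ can achieve $S_1,\dots,S_t$, respectively, at $v$, then some leaf of the subtree of $v$ has its outcome in $S_1\cap\dots\cap S_t$.*

With more than two outcomes, one has to specify which failures call for a responsible agent.

**Definition 3.** An *agenda* $\mathcal G$ is a family of nonempty subsets of $O$, called *goals*, such that no outcome belongs to all of them.

The last condition excludes the trivial case in which a constant mechanism meets every goal. The *veto agenda* consists of the goals $O\setminus\{o\}$ for $o\in O$, where $|O|\ge2$. It asks that somebody could have prevented whichever outcome occurs. For $O=\{\textit{Yes},\textit{No}\}$, we call it the *binary agenda*.

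**Definition 4.** A group is *responsible* for the failure of a goal $S$ at a leaf $v$ if $\ell(v)\notin S$ and the group can achieve $S$ at some decision node on the path from the root to $v$. A mechanism is *$k$-gap-free* if, at each leaf, each goal that fails has a responsible group of at most $k$ agents. It is *gap-free* if it is 1-gap-free.

For the binary agenda, this is gap-freeness in the sense of Naumov and Tao [2025a]. The next lemma restates the definition using item 1 of Lemma 1.

**Lemma 2.** *A mechanism is $k$-gap-free iff, for each goal $S$, each root-to-leaf path contains a node, possibly the leaf, at which a group of at most $k$ agents can achieve $S$.*

The Strike-out mechanism is gap-free for the veto agenda. At the root, every member can prevent *Yes* and can prevent *No*. At each node of the second round, some member can prevent *Maybe*.

## 4 Elected Dictatorship

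Consider a court that must rule on two premises, $p$ and $q$, so that there are four outcomes. If the goals are $p$, $\neg p$, $q$, and $\neg q$, then the gap can be closed by letting one judge decide $p$ and another decide $q$. Now add the conclusion $p\wedge q$ and its negation to the agenda, as in the discursive dilemma. We will see that this forces the two judges to be the same person. The reason lies in the way the goals conflict.

**Definition 5.** A goal is *minimal* if no other goal is a proper subset of it. The *conflict graph* has the minimal goals as vertices, and two of them are adjacent if they are disjoint. Its connected components are called *blocks*. The agenda is *connected* if it has only one block.

The court's first agenda has the blocks $\{p,\neg p\}$ and $\{q,\neg q\}$. The second has the minimal goals $\neg p$, $p\wedge q$, and $\neg q$, and it is connected. So is every agenda that contains all singleton subsets of $O$, including the binary agenda.

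**Definition 6.** An agent is a *dictator over* $\mathcal B\subseteq\mathcal G$ at a node if she can achieve each goal of $\mathcal B$ at that node. A mechanism is an *elected dictatorship over* $\mathcal B$ if each root-to-leaf path contains a node with such a dictator. When $\mathcal B=\mathcal G$, we omit "over $\mathcal B$".

**Theorem 1.** *For any agenda, a mechanism is gap-free iff it is an elected dictatorship over each block. In particular, for a connected agenda, a mechanism is gap-free iff it is an elected dictatorship.*

We derive this theorem in Appendix B from the results on imperfect information. Theorem 1 of Naumov and Tao [2025a] is its special case for the binary agenda. For a block consisting of one goal, the condition only repeats Lemma 2. For each larger block, it puts conflicting goals in the hands of one agent at one moment.

For the discursive dilemma, Braham and van Hees [2018] obtained a dictatorship using a different notion of responsibility and the extra assumption that responsibility is not fragmented. Naumov and Tao [2025b] obtained elected dictatorships with many outcomes for turn-based mechanisms, from the different hypothesis that no two agents are ever responsible together. Classifying the agendas that force a dictator is a familiar theme in judgement aggregation [Dokow and Holzman, 2010; Nehring and Puppe, 2010], where the axioms and the resulting conditions are different.

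Without connectedness, the conclusion fails even if the dictator is replaced by a group of all agents but one.

**Theorem 2.** *If the agenda is not connected, then for each $n\ge2$ there is a finite gap-free mechanism with $n$ agents such that, for every node and every group $J\ne\mathcal A$, some goal cannot be achieved by $J$ at that node.*

*Proof.* Let $\mathcal B$ be a block of the smallest size and $\mathcal R$ be the set of all other minimal goals. Then $S\cap T\neq\varnothing$ for all $S\in\mathcal R$ and $T\in\mathcal B$.

To *draw* from a finite nonempty set $X$, identify $X$ with the residues modulo $|X|$, let every agent name a residue, and select the sum. This is the modulo game of implementation theory. Whatever a group $J\ne\mathcal A$ does, each element of $X$ remains possible. The mechanism has four steps.

1. A fixed agent chooses $S\in\mathcal R$.
2. An agent $b$ is drawn from $\mathcal A$.
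3. Agent $b$ chooses $T\in\mathcal B\cup\{O\}$.
4. The outcome is drawn from $S\cap T$.

Each goal of $\mathcal R$ can be achieved by an agent at step 1, and each goal of $\mathcal B$ at step 3. Every goal includes a minimal one, so the mechanism is gap-free by Lemma 2.

Let $J\neq\mathcal A$. Once $S$ is chosen, an agent outside $J$ may be drawn, she may choose $O$, and any element of $S$ may result. Thus, at the root, $J$ can achieve only supersets of goals in $\mathcal R$. By minimality, no goal of $\mathcal B$ is such a superset. At a leaf, some goal fails by Definition 3. It remains to consider a decision node $v$ at which $S$ has already been chosen.

*Case 1:* $|\mathcal B|\ge2$. The block of $S$ then also has at least two goals, so some goal is disjoint from $S$. Nobody can achieve that goal at $v$.

*Case 2:* $\mathcal B=\{T\}$. Take $o\in S\cap T$ and a goal $U$ such that $o\notin U$. Every play from $v$ ends with a draw from $S$ or from $S\cap T$, in which $J$ cannot exclude $o$. Hence, $J$ cannot achieve $U$ at $v$. ∎

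By Theorems 1 and 2, **gap-free mechanisms coincide with elected dictatorships if and only if the agenda is connected**. The veto agenda with three or more outcomes has no disjoint goals at all, which explains the three-outcome counterexample of Naumov and Tao [2025a].

## 5 Anonymous Mechanisms

Theorem 2 might suggest that, with three or more outcomes, gap-freeness no longer restricts the distribution of power. Indeed, the Strike-out mechanism treats its three members equally. However, we will see that no gap-free mechanism for the same agenda can do so for four members. In this section and the next, $\mathcal A$ is a finite set of $n$ agents.

**Definition 7.** Let $\Gamma$ be a group of permutations of $\mathcal A$. A mechanism is *$\Gamma$-symmetric* if

1. $\Gamma$ acts on $V$ by automorphisms of the rooted tree that preserve $\ell$,
2. $\Gamma$ acts on the triples $(v,a,d)$ with $d\in\Delta^a_v$, and each $\gamma\in\Gamma$ maps $(v,a,d)$ to a triple of the form $(\gamma v,\gamma a,d')$; we call $d'$ the *image* of $d$,
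3. $\tau_{\gamma v}(\gamma\delta)=\gamma\tau_v(\delta)$ for all $\gamma$, $v$, and $\delta$, where $\gamma\delta$ is the profile at $\gamma v$ in which each agent $\gamma a$ takes the image of $\delta_a$.

A mechanism is *anonymous* if this holds for the group of all permutations of $\mathcal A$, with $d'=d$ throughout.

Thus, an anonymous mechanism may tell agents apart by what they have done, but not by their names. By Definitions 2 and 7, a group $C$ can achieve $S$ at $v$ iff $\gamma C$ can achieve $S$ at $\gamma v$, and images of safe actions are safe.

The next parameter was introduced by Nakamura [1979] for families of winning coalitions. We apply it to goals.

**Definition 8.** The *Nakamura number* $\nu$ of an agenda is the least number of goals whose intersection is empty.

Note that $\nu\ge2$, and that $\nu=m$ for the veto agenda with $m$ outcomes.

**Theorem 3.** *For any agenda with Nakamura number $\nu$ and any integers $n,k\ge1$, an anonymous $k$-gap-free mechanism with $n$ agents exists iff*
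$$n<k(k+1)^{\nu-1}.$$

For the binary agenda and $k=1$, only one agent is allowed, in line with the dictatorship theorem. An anonymous binary decision by 100 agents can be organised so that a group of at most ten is always responsible, and ten cannot be replaced by nine.

For $k=1$, the use of several rounds brings an exponential gain. In an anonymous gap-free mechanism with one decision node, each agent can achieve each goal at the root, so $n<\nu$ by item 3 of Lemma 1.

The construction below repeatedly passes control to the least popular colour, an idea taken from the lightest-bin protocol of Feige [1999]. The impossibility proof keeps agents in step with one another, as in the symmetry arguments of Angluin [1980].

*Proof.* $(\Leftarrow)$ List the goals as $S_1,\dots,S_g$. The mechanism has $g$ rounds, in each of which every agent announces a colour from $\{0,\dots,k\}$. Its nodes are the sequences of action profiles played so far. It keeps track of a nonempty *committee* $C$, a set $F$ of *adopted* goals, and at most one *pending* goal. Initially, $C=\mathcal A$, $F=\varnothing$, and no goal is pending.

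In round $i$, let $C_j$ be the set of committee members who announce colour $j$. The first applicable rule below is used. Ties are broken in favour of the smaller colour.

1. Suppose $|C|\le k$. If $C_0=\varnothing$, then $S_i$ becomes pending and the former pending goal, if any, is discarded. Otherwise, nothing changes.
2. If one of $C_1,\dots,C_k$ is empty, then nothing changes.
3. If $C_0=\varnothing$ or no goal is pending, then $S_i$ becomes pending and the former pending goal, if any, is discarded. The smallest of $C_1,\dots,C_k$ becomes the committee.
4. Otherwise, the smallest set $C_j$ among $C_0,\dots,C_k$ becomes the committee. If $j=0$, then $S_i$ is adopted and the pending goal stays pending. If $j\neq0$, then the pending goal is adopted and $S_i$ becomes pending.

Once some goal is pending, there is always a pending goal, and
$$|C|<(k+1)^{\nu-1-|F|}.\tag{1}$$
Indeed, when the first pending goal appears, $F$ is empty and either $|C|\le k$ (rule 1) or $|C|\le n/k$ (rule 3). Both bounds are less than $(k+1)^{\nu-1}$. After that, the committee never grows. The set $F$ grows only under rule 4, by one goal, while the committee shrinks by a factor of at least $k+1$.

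Since $|C|\ge1$, inequality (1) gives $|F|\le\nu-2$. Hence, at the end, at most $\nu-1$ goals are adopted or pending, and some outcome belongs to all of them. The mechanism returns the first such outcome in a fixed order of $O$. Renaming the agents renames the committee and leaves the adopted and pending goals unchanged, so the mechanism is anonymous.

By Lemma 2, it suffices to find, at the start of each round $i$, a group $D$ of at most $k$ agents that can achieve $S_i$. If $|C|\le k$, let $D=C$ and let all its members announce 1. Otherwise, let $D$ consist of $k$ committee members, who announce $1,\dots,k$, respectively. After the round, *either $S_i$ is adopted, or it is pending and the committee contains a member of $D$*.

In all later rounds, the members of $D$ announce 0. While $S_i$ is pending, this makes $C_0$ nonempty. So rules 1 and 2 change nothing, rule 3 does not apply, and rule 4 either adopts $S_i$ or makes $C_0$ the committee. The statement in italics therefore persists, and the outcome belongs to $S_i$.

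$(\Rightarrow)$ Suppose that an anonymous mechanism with $n\ge k(k+1)^{\nu-1}$ agents is $k$-gap-free. Fix a set $\mathcal K$ of $\nu$ goals with empty intersection. A *configuration of rank $t$* consists of a node $v$, a set $\mathcal H\subseteq\mathcal K$ of $t$ goals, pairwise disjoint groups $C_S$ for $S\in\mathcal H$, called *teams*, and a partition of $\mathcal A$ into *cells*, such that

- (i) each team $C_S$ can achieve $S$ at $v$;
- (ii) if $t=0$, then $\mathcal A$ is the only cell; if $t\geq1$, then each cell has at least $(k+1)^{\nu-t}$ agents, at most one of whom belongs to a team;
- (iii) each permutation that maps every cell to itself fixes $v$;
- (iv) no group of at most $k$ agents can achieve a goal of $\mathcal K\setminus\mathcal H$ at a proper ancestor of $v$.

There is a configuration of rank 0 at the root. There is none of rank $\nu$, by item 3 of Lemma 1. We show that each configuration of rank $t<\nu$ gives either one of rank $t+1$ at the same node or one of rank $t$ at a child. As the tree has no infinite paths, this is a contradiction.

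*Case 1:* a group $D$ of at most $k$ agents can achieve some $S\in\mathcal K\setminus\mathcal H$ at $v$. Add $S$ to $\mathcal H$. If $t=0$, let $C_S=D$ and cut $\mathcal A$ into $k$ cells, each with at least $(k+1)^{\nu-1}$ agents and at most one member of $D$.

If $t\ge1$, then each cell has at least $k$ agents outside the teams. Hence, some permutation $\gamma$ that maps every cell to itself makes $\gamma D$ disjoint from all teams. By (iii), the group $\gamma D$ can also achieve $S$ at $v$. Let $C_S=\gamma D$. Each cell now has at most $k+1$ team members. Cut it into $k+1$ cells, each with at least $(k+1)^{\nu-t-1}$ agents and at most one team member.

In both situations, (iii) is preserved because the partition is refined, and (iv) because $\mathcal H$ grows.

*Case 2:* there is no such group. Since $\mathcal K\setminus\mathcal H\ne\varnothing$, condition (iv) and Lemma 2 imply that $v$ is not a leaf. By (iii) and anonymity, agents in the same cell have the same actions at $v$. Let each team $C_S$ take a joint action safe for $S$. In a cell with a team member, let everybody copy her action. In any other cell, let everybody take one common action.

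The resulting profile $\delta$ is fixed by each permutation that maps every cell to itself. By Definition 7, so is the child $\tau_v(\delta)$. Conditions (i)–(iv) hold at this child with the same teams and cells. ∎

## 6 Symmetric Mechanisms

Anonymity rules out actions that refer to agents by name, such as nominating a colleague. Yet a mechanism with nominations can still treat everybody equally, because renaming the agents also renames their nominations. Definition 7 covers this situation. It also covers partial symmetry, such as equality within each chamber of a parliament. For individual responsibility, we now find the threshold for every $\Gamma$.

A group of permutations of $\mathcal A$ is *semiregular* if none of its elements except the identity fixes an agent. All orbits of a semiregular group $H$ have size $|H|$. Hence, if $H'$ is a subgroup of index $d$, then each $H$-orbit splits into exactly $d$ orbits of $H'$.

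**Definition 9.** Let $c(2)=c(3)=1$ and $c(d)=2$ for $d\ge4$. The *weight* of a strictly decreasing chain $H_0>\dots>H_r$ of semiregular subgroups of $\Gamma$ is $\sum_{i<r}c([H_i:H_{i+1}])$. Let $w(\Gamma)$ be the largest weight of such a chain.

**Theorem 4.** *For any agenda with Nakamura number $\nu$ and any group $\Gamma$ of permutations of a finite set of agents, a $\Gamma$-symmetric gap-free mechanism exists iff $\nu\ge w(\Gamma)+2$.*

The theorem is the conjunction of the next two lemmas.

**Lemma 3.** *If $\nu\ge w(\Gamma)+2$, then there is a finite $\Gamma$-symmetric gap-free mechanism. [proof in Appx. A]*

**Lemma 4.** *If $\nu\le w(\Gamma)+1$, then no $\Gamma$-symmetric mechanism is gap-free. [proof in Appx. A]*

For full symmetry, the threshold depends on the factorisation of $n$. Let $\lambda(n)$ be the number of prime factors of $n$, with multiplicity, where each factor greater than 3 is counted twice.

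**Corollary 1.** *A gap-free mechanism symmetric under all permutations of $n$ agents exists iff $\nu\ge\lambda(n)+2$.*

*Proof.* The order of a semiregular group divides $n$. Hence, so does the product of the indices along any chain in Definition 9. Since $c(d)\le\lambda(d)$ and $\lambda(de)=\lambda(d)+\lambda(e)$, each chain has weight at most $\lambda(n)$. The group generated by an $n$-cycle has a chain whose indices are the prime factors of $n$, and this chain has weight $\lambda(n)$. ∎

For the veto agenda with three outcomes, full symmetry thus allows at most three agents, just as anonymity does. With 101 agents, however, full symmetry needs four outcomes and anonymity needs eight. Arithmetic and group-theoretic obstructions of a similar kind are known for anonymous and neutral voting rules [Moulin, 1983; Bubboloni and Gori, 2015]. Those results involve symmetry among the outcomes, which is not assumed here.

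## 7 Mechanisms with Imperfect Information

An agent may be able to achieve a goal without knowing which action does so. Following Naumov and Tao [2025a], a *mechanism with imperfect information* additionally has, for each agent $a$, an equivalence relation $\sim_a$ on the decision nodes such that $u\sim_a v$ implies $\Delta^a_u=\Delta^a_v$. We use their notion of knowing how, applied to sets of outcomes.

**Definition 10.** Let $ewin_a(S)$ be the least set of nodes that

1. includes $\ell^{-1}(S)$,
2. contains a decision node $v$ if there is $d\in\Delta^a_v$ such that $Next^a_d(u)\subseteq ewin_a(S)$ for all $u\sim_a v$,
3. contains a decision node $v$ if $Next^a_d(v)\subseteq ewin_a(S)$ for all $d\in\Delta^a_v$.

The set $win_a(S)$ satisfies these three conditions, and so does $ewin_a(S')$ for each $S'\supseteq S$. Hence, $ewin_a(S)$ is a subset of both.

A mechanism is *epistemic-gap-free* if it satisfies Definition 4 for $k=1$ with $ewin$ in place of $win$. Write $K(S)=\bigcup_a ewin_a(S)$. As in Lemma 2, the condition says that each root-to-leaf path meets $K(S)$ for each goal $S$. Such a mechanism is gap-free, so the impossibility parts of Theorem 3 (with $k=1$) and Theorem 4 apply to it as well.

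For the binary agenda, Naumov and Tao call $a$ an *epistemic dictator* at $v$ if $v\in ewin_a(S)$ for both goals $S$. They call her a *semi-epistemic dictator* if this holds for one goal and she can achieve the other. They prove that having the former on each path is sufficient for epistemic-gap-freeness, that having the latter is necessary, and that neither condition is exact. The following notion lies between the two.

**Definition 11.** An agent $a$ is a *backed dictator* over a block $\mathcal B$ at a node $v$ if $v\in ewin_a(S)$ for some $S\in\mathcal B$ and, for each $T\in\mathcal B$, each path from $v$ to a leaf meets $K(T)$.

This definition asks $a$ herself to have only one ability. The others may belong to different agents at later nodes. Nevertheless, she has all of them from the start, although she might not know how to use them.

**Lemma 5.** *A backed dictator over a block at a node is a dictator over that block at that node. [proof in Appx. A]*

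**Theorem 5.** *For any agenda, a mechanism with imperfect information is epistemic-gap-free iff, for each block, each root-to-leaf path contains a node with a backed dictator over that block.*

*Proof.* $(\Rightarrow)$ Given a block $\mathcal B$ and a root-to-leaf path, let $v$ be the first node of the path in $\bigcup_{T\in\mathcal B}K(T)$. Then $v\in ewin_a(S)$ for some agent $a$ and some $S\in\mathcal B$. For each $T\in\mathcal B$, every root-to-leaf path through $v$ meets $K(T)$, and it does not do so before $v$. Thus, $a$ is a backed dictator at $v$.

$(\Leftarrow)$ By Definition 11, each root-to-leaf path meets $K(T)$ for each minimal goal $T$, and hence for each goal. ∎

The equivalence itself is elementary, and its force comes from Lemma 5. For the binary agenda, each epistemic dictator is backed, and each backed dictator is semi-epistemic by that lemma. Thus, both inclusions of Naumov and Tao follow.

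Unlike their two notions, Definition 11 refers to the knowledge of agents other than the dictator. This cannot be avoided.

**Theorem 6.** *Consider the binary agenda. Suppose that a rule marks some pairs $(a,v)$ of an agent and a node in every mechanism with imperfect information, so that*

1. *if $a$ is an epistemic dictator at $v$, then $(a,v)$ is marked,*
2. *if $(a,v)$ is marked, then $a$ is a semi-epistemic dictator at $v$,*
3. *whether $(a,v)$ is marked does not depend on the relations $\sim_b$ for $b\neq a$.*

*Then the class of mechanisms in which each root-to-leaf path contains the node of a marked pair is not equal to the class of epistemic-gap-free mechanisms.*

*Proof.* We adapt the mechanism $M$ of Naumov and Tao [2025a]. The tree below has root $r$ and agents $A$, $B$, and $C$. At each decision node, the agents who do not move have a single action.

| Node | Mover | Results of actions $0,1,\dots$ |
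|---|---|---|
| $r$ | $A$ | $u$; $z$ |
| $u$ | $B$ | $t$; *Yes*-leaf $y$; $s$ |
| $t$ | $B$ | *Yes*-leaf; *No*-leaf |
| $s$ | $C$ | *Yes*-leaf; *No*-leaf $x$ |
| $z$ | $C$ | *Yes*-leaf; *No*-leaf; $u'$; $s'$ |
| $u'$ | $B$ | *No*-leaf; *No*-leaf; *No*-leaf |
| $s'$ | $C$ | *No*-leaf; *Yes*-leaf |

In mechanism $M_1$, the only nontrivial indistinguishability is $u\sim_B u'$. Mechanism $M_2$ also has $s\sim_C s'$. In both, $B$ is a dictator at $u$, and $C$ is a dictator at $s$ and at $z$. By item 3 of Lemma 1, nobody else can achieve either goal at these nodes. It follows that nobody can achieve either goal at $r$.

Mechanism $M_1$ is epistemic-gap-free. Indeed, it has epistemic dictators at $t$, $s$, and $z$. The only root-to-leaf path avoiding these nodes is $r,u,y$, and action 0 shows that $u\in ewin_B(\{\textit{No}\})$.

Mechanism $M_2$ is not epistemic-gap-free, because the path $r,u,s,x$ avoids $K(\{\textit{Yes}\})$. For $B$ at $u$, item 2 of Definition 10 fails because of $u'$, and item 3 fails because of $s$. For $C$ at $s$, each action gives *No* at one of $s$ and $s'$, so item 2 fails. Item 3 fails because of $x$.

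Suppose that the two classes are equal. Then the path $r,u,y$ of $M_1$ has a marked pair, which can only be $(B,u)$ by condition 2. By condition 3, this pair is also marked in $M_2$. By condition 1, so is $(C,z)$. Each root-to-leaf path passes through $u$ or $z$, so $M_2$ is epistemic-gap-free, which is a contradiction. ∎

## 8 Conclusion

Under perfect information, the equivalence of gap-freeness and elected dictatorship depends on the conflicts between the goals. It holds for all connected agendas and for no others. On any agenda, closing the gap still limits how many agents can be treated equally, and the limit depends on the agenda only through its Nakamura number. Under imperfect information, an exact criterion exists, but a notion of a dictator between the epistemic and the semi-epistemic one can provide it only by referring to the knowledge of other agents.

Two questions remain. For the veto agenda with three or more outcomes, we have exact existence thresholds, but no structural description of all gap-free mechanisms. Also, Theorem 4 concerns individual responsibility only, and we do not know its analogue for groups of size at most $k$ when $k\ge2$.

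# Technical Appendix

## A Auxiliary Lemmas

**Proof of Lemma 1.** The "if" parts of item 1 are the closure conditions of Definition 2. A node violating an "only if" part could be removed from $win_C(S)$ without breaking these conditions, contrary to minimality.

For item 2, suppose $v\in win_C(S)$ and let $C$ take a safe joint action wherever it has one. By item 1, each play from $v$ stays in $win_C(S)$ and ends with an outcome in $S$. Conversely, at a decision node outside $win_C(S)$, each joint action allows a child outside $win_C(S)$. Hence, if $v\notin win_C(S)$, then each strategy allows a play from $v$ that stays outside this set. That play is finite and ends with an outcome outside $S$.

For item 3, let the disjoint groups follow their strategies from item 2 at the same time, and let the other agents act arbitrarily. ∎

**Proof of Lemma 3.** List the goals as $S_1,\dots,S_g$. In round 0, each agent announces a linear order on $\mathcal A$. In rounds $1,\dots,g$, the agents announce bits. The nodes are the sequences of action profiles played so far. A permutation acts on such sequences by renaming the announcing agents and the agents inside the announced orders.

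Consider any sequence $v$ made of a profile of orders followed by zero or more profiles of bits, and let $H_v$ be its stabiliser in $\Gamma$. An element of $H_v$ that fixes an agent preserves the order announced by her, so it is the identity. Thus, $H_v$ is semiregular.

Select an $H_v$-orbit $Q(v)\subseteq\mathcal A$ for each such $v$, so that $Q(\gamma v)=\gamma Q(v)$ for all $\gamma\in\Gamma$. To do this, select $Q(v)$ for one sequence in each $\Gamma$-orbit of sequences and extend by that equation. The extension is well defined because $H_v$ preserves $Q(v)$.

As in the proof of Theorem 3, the mechanism keeps track of a committee $C$, a set $F$ of adopted goals, and at most one pending goal. The committee at a node $v$ will always be a single $H_v$-orbit. At the node $v$ reached after round 0, the committee is $Q(v)$, and no goal is adopted or pending.

In round $i\ge1$, each committee member announces 0 or 1, and the other agents can announce only 0. Let $C_j$ be the set of committee members who announce $j$, and suppose that the round leads from $v$ to $u$. Then $H_u$ is the stabiliser of $C_1$ in $H_v$. Let $d=[H_v:H_u]$. Since $H_v$ is transitive on $C$, we have $d=1$ iff $C_0$ or $C_1$ is empty. The committee consists of $d$ orbits of $H_u$, and both $C_0$ and $C_1$ are unions of these orbits. The rules are as follows.

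1. Suppose $d=1$. The committee stays the same. If $C_1=\varnothing$, then nothing changes. If $C_0=\varnothing$, then $S_i$ becomes pending and the former pending goal, if any, is discarded.
2. Suppose $d\in\{2,3\}$. The smaller of $C_0$ and $C_1$, taken to be $C_0$ in case of a tie, is a single $H_u$-orbit. It becomes the committee. If it is $C_0$, then $S_i$ is adopted and the pending goal, if any, stays pending. If it is $C_1$, then the pending goal, if any, is adopted and $S_i$ becomes pending.
3. Suppose $d\ge4$. Both $S_i$ and the pending goal, if any, are adopted. No goal remains pending, and $Q(u)$ becomes the committee.

No goal is adopted when $d=1$, and at most $c(d)$ goals are adopted otherwise. The distinct stabilisers met along a path after round 0 form a chain as in Definition 9. Hence, $|F|\le w(\Gamma)\le\nu-2$, and some outcome belongs to all goals that are adopted or pending at the end. The mechanism returns the first such outcome in a fixed order of $O$.

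By induction on the rounds, if $v$ is a node with committee $C$, then $\gamma v$ is a node with committee $\gamma C$ and with the same adopted and pending goals. So the mechanism is $\Gamma$-symmetric.

Finally, let $a$ be a committee member at the start of round $i\geq1$. Suppose that she announces 1 in this round and 0 afterwards. After round $i$, either $S_i$ is adopted, or it is pending and $a$ is on the committee. When she announces 0, each of the three rules preserves this statement. Thus, she can achieve $S_i$, and the mechanism is gap-free by Lemma 2. ∎

**Proof of Lemma 4.** Suppose that a $\Gamma$-symmetric mechanism is gap-free. Fix a set $\mathcal K$ of $\nu$ goals with empty intersection and a chain $H_0>\dots>H_r$ of weight $w(\Gamma)$. Let $w_i$ be the weight of $H_i>\dots>H_r$.

This time, a *configuration of rank $t$* consists of a node $v$, an index $i\le r$, a set $\mathcal H\subseteq\mathcal K$ of $t$ goals, and pairwise disjoint nonempty unions $C_S$ of $H_i$-orbits, for $S\in\mathcal H$, such that

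- (i) each member of $C_S$ can achieve $S$ at $v$ on her own;
- (ii) either $\nu-t\le w_i$, or $\nu-t=w_i+1$ and each $C_S$ includes at least two $H_i$-orbits;
- (iii) $H_i$ fixes $v$;
- (iv) no agent can achieve a goal of $\mathcal K\setminus\mathcal H$ at a proper ancestor of $v$.

Since $\nu\le w_0+1$, there is a configuration of rank 0 at the root, with $i=0$. There is none of rank $\nu$, by item 3 of Lemma 1. As in the proof of Theorem 3, it suffices to show that, when $t<\nu$, we can either raise the rank or move to a child.

*Case 1:* some agent can achieve a goal $S\in\mathcal K\setminus\mathcal H$ at $v$. By (iii), so can each agent in her $H_i$-orbit $Q$. Add $S$ to $\mathcal H$.

If $\nu-t=w_i+1$, let $C_S=Q$ and remove $Q$ from the earlier set that includes it, if any. All the sets remain nonempty by (ii), and $\nu-(t+1)=w_i$.

Otherwise, $1\le\nu-t\le w_i$, so $i<r$. Let $d=[H_i:H_{i+1}]$. Let $C_S$ consist of $c(d)$ of the $d$ orbits of $H_{i+1}$ inside $Q$. Remove these orbits from the earlier set that includes them, if any. Since $d\ge2c(d)$, each of the $t+1$ sets includes at least $c(d)$ orbits of $H_{i+1}$. Moreover,
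$$\nu-(t+1)\le w_i-1=w_{i+1}+c(d)-1.$$
Thus, (ii) holds for rank $t+1$ and index $i+1$. In both situations, the other three conditions are preserved.

*Case 2:* there is no such agent. By (iv) and Lemma 2, the node $v$ is not a leaf. In each $H_i$-orbit, select one agent $a$ and one of her actions, taking an action safe for $S$ if $a\in C_S$. By semiregularity, each agent of the orbit equals $ha$ for a unique $h\in H_i$. Let her take the image under $h$ of the selected action. By (iii), this image is an action at $v$, and it is safe for $S$ if she belongs to $C_S$.

Because $\Gamma$ acts on the triples in Definition 7, the resulting profile $\delta$ is fixed by $H_i$. Hence, so is the child $\tau_v(\delta)$. Conditions (i)–(iv) hold at this child with the same index and the same sets. ∎

**Proof of Lemma 5.** Let $a$ be a backed dictator over $\mathcal B$ at $v$. She can achieve some goal of $\mathcal B$ at $v$, because $ewin_a(S)\subseteq win_a(S)$ for every $S$. The block is connected. Hence, it suffices to show that, for disjoint $S,T\in\mathcal B$, if $v\in win_a(S)$, then $v\in win_a(T)$. For this step, we use the descent argument from the appendix of Naumov and Tao [2025a].

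Suppose that $v$ belongs to $X=win_a(S)\setminus win_a(T)$. At each decision node $u\in X$, agent $a$ has an action $d$ that is safe for $S$. It is not safe for $T$, so $Next^a_d(u)$ contains a node of $X$. Thus, some path from $v$ to a leaf lies entirely in $X$.

Agent $a$ cannot achieve $T$ at any node of this path. Neither can any other agent, by item 3 of Lemma 1 and because $S\cap T=\varnothing$. Therefore, the path avoids $K(T)$, contrary to Definition 11. ∎

## B Proof of Theorem 1

Regard the mechanism as one with imperfect information in which each relation $\sim_a$ is equality. Then item 2 of Definition 10 is the rule of Definition 2, and item 3 adds nothing to it. Hence, $ewin_a(S)=win_a(S)$ for all $a$ and $S$, and the mechanism is gap-free iff it is epistemic-gap-free.

By Lemma 5, each backed dictator over a block $\mathcal B$ is a dictator over $\mathcal B$. Conversely, a dictator over $\mathcal B$ at a node $v$ is backed, because $v$ itself belongs to $K(T)$ for each $T\in\mathcal B$. The first statement of Theorem 1 now follows from Theorem 5.

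If the agenda is connected, then its only block consists of all minimal goals. Every goal includes a minimal one. So, by item 2 of Lemma 1, an agent is a dictator over this block iff she is a dictator over the whole agenda. This proves the second statement. ∎
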